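\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\LA}{L^2_{\mathbb A}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\Large\bf Renormalization of the second-order adjoint equation\\ in fermion fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed transposition solution to the second-order adjoint equation in fermion fields replaces the correction term $Q$ by a family of operators which is in general neither causal nor consistent in time. We show that, for arbitrary bounded terminal operators, a causal and time-consistent correction term can be recovered from this family as a sesquilinear form on bounded test integrands satisfying a local Dini condition. It is obtained by restarting the relaxed solution on $2^n$ dyadic intervals and subtracting a local counterterm of size $O(n)$, and it is unique up to a local form. The order of the counterterm is optimal. The Dini condition is necessary for this scheme to converge against the constant integrand for all terminal operators; for real scalar integrands no other choice of counterterms can weaken it. The divergence already occurs for zero coefficients and the terminal operator $x\mapsto axb$, with $a,b$ positive elements of the Clifford algebra. In that case we find the exact regularity of $a$ and $b$, in powers of the logarithm of the number operator, that removes it on simple algebra-valued integrands.
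\end{abstract}

\section{Introduction}\label{Intro}

When the control acts on the noise coefficient and its domain is not convex, the stochastic maximum principle involves a second adjoint pair $(P,Q)$ \cite{Peng}. In infinite dimensions $P$ is operator-valued, and no general martingale representation theorem is available to produce $Q$. One can characterize $P$ alone \cite{DM,FHT,HLT}, or follow L\"u and Zhang \cite{LZ} and replace $Q$ by operators acting on the inputs of a test equation. Wang and Wang \cite{WW1,WW2} brought the second approach to quantum stochastic control in fermion fields. We ask whether the correction term can be rebuilt from the operators that replace it.

We first recall the setting \cite{BSW,WW2}. Let $\Psi(f)$, $f\in L^2(\mathbb R^+)$, be the fermion field on the anti-symmetric Fock space. For real $f,g$ these operators are self-adjoint and $\Psi(f)\Psi(g)+\Psi(g)\Psi(f)=2\int fg$. They generate a von Neumann algebra $\mathscr C$ on which the vacuum state $m$ is a trace. Let $\mathscr C_t$ be generated by the $\Psi(f)$ with $f$ supported in $[0,t]$. Put $H_t:=L^2(\mathscr C_t)$, with $\langle f,g\rangle=m(f^*g)$, and let $\E_t$ be the orthogonal projection onto $H_t$. The space $L^2(\mathscr C)$ is identified with the Fock space, $N$ is the number operator, and $\Upsilon=(-1)^N$. The fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$.

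Let $\LA$ be the space of square integrable processes on $[0,T]$ with $v(s)\in H_s$ a.e. Its inner product is $(v,w)=\int_0^T\langle v(s),w(s)\rangle ds$ and its norm is $\|v\|$. Processes on $[t,T]$ are extended by zero. The It\^o--Clifford integral $\int_0^tv\,dW$ is a martingale and $\|\int_0^Tv\,dW\|_2=\|v\|$.

The second-order adjoint equation of \cite{WW2} is the backward quantum stochastic differential equation (BQSDE)
\begin{equation}\label{BQSDE}
\left\{
\begin{aligned}
&dP=-\{D^*P+PD+F^*PF+F^*Q\Upsilon+Q\Upsilon F-\mathbb H\}ds+Q\,dW,\quad\text{in }[0,T),\\
&P(T)=P_T.
\end{aligned}\right.
\end{equation}
The following assumption is in force throughout.
\begin{itemize}
\item[(A)] $P_T\in\mathcal L(H_T)$. The processes $D,F,\mathbb H$ are strongly measurable and adapted, that is, their values at time $s$ belong to $\mathcal L(H_s)$. Moreover, $\|D(\cdot)\|,\|F(\cdot)\|\in L^2(0,T)$ and $\|\mathbb H(\cdot)\|\in L^1(0,T)$.
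\end{itemize}
Put $M:=\|P_T\|+\int_0^T\|\mathbb H(s)\|ds$. The letter $\cC$ denotes constants depending only on $T,D,F$.

Let $\mathcal H_t$ be the Hilbert space of triples $z=(\xi,u,v)$, where $\xi\in H_t$ and $u,v\in\LA$ are supported in $[t,T]$. By the It\^o isometry and Picard iteration, the test equation
\begin{equation}\label{test}
dx=(Dx+u)ds+(Fx+v)dW\quad\text{in }(t,T],\qquad x(t)=\xi,
\end{equation}
has a unique continuous adapted solution, and $\sup_s\|x(s)\|_2\le\cC\|z\|_{\mathcal H_t}$. For $z_i=(\xi_i,u_i,v_i)\in\mathcal H_t$, with solutions $x_i$, set
\begin{equation}\label{R}
\begin{aligned}
\cR_t(z_2,z_1):={}&\langle P_Tx_2(T),x_1(T)\rangle-\int_t^T\langle\mathbb Hx_2,x_1\rangle ds-\langle P(t)\xi_2,\xi_1\rangle\\
&-(Pu_2,x_1)-(Px_2,u_1)-(PFx_2,v_1)-(Pv_2,Fx_1+v_1).
\end{aligned}
\end{equation}

\begin{defn}[\cite{LZ,WW2}]\label{def-relaxed}
A \emph{relaxed transposition solution} to \eqref{BQSDE} consists of an adapted process $P$, continuous in the weak operator topology, and bounded operators $Q^{(t)},\widehat Q^{(t)}:\mathcal H_t\to\chi_{[t,T]}\LA$, such that $Q^{(t)}(0,0,\cdot)^*=\widehat Q^{(t)}(0,0,\cdot)$ and
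\begin{equation}\label{relaxed}
\cR_t(z_2,z_1)=(Q^{(t)}z_2,v_1)+(v_2,\widehat Q^{(t)}z_1),\qquad t\in[0,T],\ z_1,z_2\in\mathcal H_t.
\end{equation}
\end{defn}

There is exactly one such solution (Lemma \ref{lem-exist}). One speaks of a \emph{transposition solution} when there is an adapted process $Q$, with $\|Q(\cdot)\|\in L^2(0,T)$, such that
\begin{equation}\label{genuine}
\cR_t(z_2,z_1)=(Q\Upsilon x_2,v_1)+(v_2,\Upsilon Q^*x_1).
\end{equation}
On any time interval, $Q\Upsilon x$ depends only on the restriction of $x$ to that interval. Its substitute $Q^{(t)}z$ lacks this property: it may depend on future values of $v$, and it may change when the same trajectory is started at a later time. The next definition asks for this property without asking for a process. For $t\le s\le T$, write $z^s:=(x(s),\chi_{[s,T]}u,\chi_{[s,T]}v)\in\mathcal H_s$. We say that $z$ \emph{vanishes up to $s$} if $\xi=0$ and $u=v=0$ on $[t,s]$.

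\begin{defn}\label{def-tc}
Let $\mathcal V\subseteq\LA$ be a subspace stable under multiplication by indicators of intervals. A \emph{time-consistent solution on $\mathcal V$} is a pair of families of sesquilinear forms $q_t(z;w)$, $\widehat q_t(z;w)$, defined for $z=(\xi,u,v)\in\mathcal H_t$ and $v,w\in\chi_{[t,T]}\mathcal V$, such that for $0\le t\le s\le T$:
\begin{itemize}
\item[(T1)] $\cR_t(z_2,z_1)=q_t(z_2;v_1)+\overline{\widehat q_t(z_1;v_2)}$;
\item[(T2)] $q_t(z;w)=q_s(z^s;w)$ and $\widehat q_t(z;w)=\widehat q_s(z^s;w)$ if $w$ is supported in $[s,T]$;
\item[(T3)] $q_t(z;w)=\widehat q_t(z;w)=0$ if $w$ is supported in $[t,s]$ and $z$ vanishes up to $s$.
\end{itemize}
It is \emph{bounded} if $\mathcal V=\LA$ and $q_0$ is a bounded form.
\end{defn}

Every transposition solution gives a bounded time-consistent solution. To look for one in general, we restart the relaxed solution along a fine grid. Let $\cI_n$ be the partition of $[0,T)$ into $2^n$ equal half-open intervals, $\cI_{<n}:=\bigcup_{j<n}\cI_j$ and $\cI:=\bigcup_j\cI_j$. An interval $I$ has left endpoint $t_I$, left half $I_-$ and right half $I_+$. For $z\in\mathcal H_t$, define
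\begin{equation}\label{restart}
Q^{(t)}_nz:=Q^{(s)}\big(x(s),\chi_{[s,T]}u,0\big)\ \text{ on }I\cap[t,T],\qquad I\in\cI_n,\ s=\max\{t,t_I\},
\end{equation}
and define $\widehat Q^{(t)}_nz$ in the same way. If \eqref{genuine} holds, then $Q_n^{(t)}z=Q\Upsilon x^n$ and $\widehat Q_n^{(t)}z=\Upsilon Q^*x^n$, where $\sup_r\|x^n(r)-x(r)\|_2\le\cC\max_{I\in\cI_n}\|\chi_Iv\|\to0$. Thus \eqref{restart} recovers the correction term whenever it exists as a process.

For $v\in\LA$, put $\|v\|_\infty:=\operatorname{ess\,sup}_s\|v(s)\|_2$ and
\begin{equation}\label{osc}
v_I:=\frac1{|I|}\int_I\E_{t_I}v(s)ds,\qquad o_I(v):=\|\chi_I(v-v_I)\|,\qquad [v]:=\sum_{I\in\cI}|I|^{1/2}o_I(v).
\end{equation}
We call $[v]<\infty$ the \emph{local Dini condition} and set $\cD:=\{v\in\LA:\|v\|_\infty+[v]<\infty\}$. This space contains all simple adapted processes and all Dini continuous adapted processes. The constant process equal to the identity of $\mathscr C$ is denoted by $\one$. We write $v\prec w$ if, for some $s$, $v$ is supported in $[0,s]$ and $w$ in $[s,T]$. A sesquilinear form $\ell$ is \emph{local} if $\ell(v,w)=0$ whenever $v\prec w$ or $w\prec v$.

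\begin{thm}\label{thm-main}
Assume {\rm(A)}.

{\rm(1)} There are adapted operator-valued step processes $\Gamma_n,\widehat\Gamma_n$, given by \eqref{counter}, with
\[
\|\Gamma_n(s)\|\le\cC Mn,\qquad\|\Gamma_n(s)+\widehat\Gamma_n(s)^*\|\le\cC M,
\]
such that the limits
\begin{equation}\label{limits}
q_t(z;w):=\lim_{n\to\infty}\big(Q_n^{(t)}z-\Gamma_nv,w\big),\qquad
\widehat q_t(z;w):=\lim_{n\to\infty}\big(\widehat Q_n^{(t)}z-\widehat\Gamma_nv,w\big)
\end{equation}
exist whenever $z=(\xi,u,v)\in\mathcal H_t$ and $v,w\in\chi_{[t,T]}\cD$. They form a time-consistent solution on $\cD$, and
\begin{equation}\label{main-est}
|q_t(z;w)|+|\widehat q_t(z;w)|\le\cC M\big(\|z\|_{\mathcal H_t}\|w\|+[v]\,\|w\|_\infty+\|v\|_\infty[w]\big).
\end{equation}

{\rm(2)} The time-consistent solutions on $\cD$ are exactly the pairs $q_t(z;w)+\ell(v,w)$, $\widehat q_t(z;w)-\overline{\ell(w,v)}$, where $\ell$ is a local form on $\cD$.

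{\rm(3)} For every choice of $D,F,\mathbb H$ there is a self-adjoint $P_T$ with
\[
\liminf_{n\to\infty}\frac1n\big|\big(Q_n^{(0)}(0,0,\one),\one\big)\big|>0.
\]
For this $P_T$, counterterms of size $o(n)$ do not suffice, and there is no bounded time-consistent solution.
\end{thm}

The local Dini condition is forced, for each individual integrand.

\begin{thm}\label{thm-dini}
Fix $D,F,\mathbb H$ as in {\rm(A)} and $w\in\LA$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $[w]<\infty$.
\item[\rm(b)] For every $P_T\in\mathcal L(H_T)$, the sequence $(Q_n^{(0)}(0,0,\one)-\Gamma_n\one,w)$ converges.
\item[\rm(c)] For every $P_T\in\mathcal L(H_T)$, this sequence is bounded.
\end{itemize}
If $w$ is a real scalar function, they are also equivalent to the following.
\begin{itemize}
\item[\rm(d)] For every $P_T\in\mathcal L(H_T)$ there are bounded adapted operator-valued processes $\Gamma_n'$, which may depend on $w$, such that both $(Q_n^{(0)}(0,0,\one)-\Gamma'_n\one,w)$ and $(Q_n^{(0)}(0,0,w)-\Gamma'_nw,\one)$ are bounded in $n$.
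\end{itemize}
\end{thm}

One might hope that the divergence is confined to terminal operators unrelated to the algebra $\mathscr C$. Consider, however, the system $dx=u\,dW$ with terminal cost $\frac12\|a^{1/2}xb^{1/2}\|_2^2$, whose Hessian is $x\mapsto axb$. For $\alpha\ge0$, let
\[
\mathscr C^{(\alpha)}:=\{a\in\mathscr C_T:\ \|a\|_{(\alpha)}:=\|a\|_{\mathscr C}+\|\log^\alpha(e+N)a\|_2<\infty\}.
\]
An element has \emph{degree at most $k$} if it lies in the spectral subspace $\{N\le k\}$.

\begin{thm}\label{thm-mult}
Let $D=F=\mathbb H=0$ and $P_Tx=axb$, where $a,b\in\mathscr C_T$. Put $S_n(v,w):=(Q_n^{(0)}(0,0,v),w)$, and let $\alpha,\gamma\ge0$.

{\rm(1)} If $\alpha+\gamma\ge1$, $a\in\mathscr C^{(\alpha)}$ and $b\in\mathscr C^{(\gamma)}$, then $S_n(v,w)$ converges for all simple adapted $\mathscr C$-valued processes $v,w$.

{\rm(2)} For $k\ge2$, the supremum of $|\lim_nS_n(\one,\one)|$ over all contractions $a,b$ of degree at most $k$ equals $\frac T\pi\log k+O(T)$, with an absolute implied constant.

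{\rm(3)} If $\alpha+\gamma<1$, there are positive $a\in\mathscr C^{(\alpha)}$ and $b\in\mathscr C^{(\gamma)}$ for which $S_n(\one,\one)$ is unbounded. For these data there is no bounded time-consistent solution, and hence no transposition solution.
\end{thm}

The test process in (3) is $W$ itself. Since $1\in\mathscr C^{(1)}$, part (1) covers every one-sided multiplier. The divergence in (3) therefore comes from noncommutativity.

We now compare these results with earlier work. For $D=F=\mathbb H=0$, equation \eqref{BQSDE} asks for a stochastic integral representation of the operator martingale $\E_tP_T\E_t$. In boson Fock space, Parthasarathy and Sinha \cite{PS} represented the regular martingales; see \cite{AL,Ji} for later developments. Journ\'e and Meyer \cite{JM} used the Hilbert transform to build a bounded martingale without a representation, and Pautrat \cite{Pautrat} characterized the representable second quantization operators. The example in Theorem \ref{thm-main}(3) borrows the idea of \cite{JM}. In this language, $q$ and $\widehat q$ play the roles of creation and annihilation integrals, and the counterterms that of conservation integrals. Theorem \ref{thm-main}(1) thus gives a weak, renormalized representation with no regularity assumption on the bounded martingale.

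The operator behind \eqref{restart} is triangular truncation, whose unboundedness and logarithmic growth are classical \cite{GK,ACN}. Splitting a kernel into retarded and advanced parts up to local terms is the idea of Epstein and Glaser \cite{EG}. Dyadic constructions of a similar kind appear in rough path theory \cite{LV,BZ}.

Theorem \ref{thm-dini} rests on a lower bound for a trace norm. For scalar $w$ this is closely related to the trace class problem for the kernel $w(\max\{s,t\})$. Aleksandrov, Janson, Peller and Rochberg \cite{AJPR} gave a necessary condition and a sufficient condition for it, with a gap between them. Langer, Reiffenstein and Woracek \cite{LRW} obtained a trace class criterion for canonical systems, which bears on the real scalar case, and we claim no priority for a scalar trace class criterion. Lemma \ref{lem-trace} is an elementary argument that applies to vector-valued adapted $w$ and to the renormalized sums.

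Closest to Theorem \ref{thm-mult} are Victoir's theorem \cite{Victoir} that free Brownian motion has no L\'evy area in the projective tensor product, and the product L\'evy areas of Deya and Schott \cite{DS}, in which the middle factor is adapted. Mei \cite{Mei} showed that matrix paraproducts with bounded symbols have no dimension-free $L^2$-bound. That result concerns one-sided multipliers and all test processes at once. I have not found Theorems \ref{thm-main}--\ref{thm-mult} in the literature.

Section \ref{Pre} reduces the problem to a single bounded operator on $\LA$. The three theorems are proved in Sections \ref{sec-ren}, \ref{sec-dini} and \ref{sec-mult}, respectively.

\medskip
\noindent\textbf{\emph{Notations.}}
\begin{itemize}
\item Inner products and sesquilinear forms are conjugate linear in the first variable.
\item Operators on $H_t$ are extended by zero on $H_t^\perp$. The symbol $\chi_I$ also denotes multiplication by $\chi_I$ on $\LA$.
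\item $E:=L^2(0,T)$ is regarded as the subspace of scalar processes in $\LA$.
\item $\|\cdot\|_{\mathcal L_1}$ is the trace norm, and $W(I):=\Psi(\chi_I)$.
\end{itemize}

\section{Preliminaries}\label{Pre}

The first lemma is \cite[Theorem 1.1]{WW2}, with continuity understood as in Definition \ref{def-relaxed}. We give a direct proof that avoids Hilbert--Schmidt approximation; Remark \ref{rem-HS} explains why.

\begin{lem}\label{lem-exist}
Equation \eqref{BQSDE} has a unique relaxed transposition solution, and $\|P(t)\|+\|Q^{(t)}\|+\|\widehat Q^{(t)}\|\le\cC M$ for all $t$.
\end{lem}
\begin{proof}
Let $U(\cdot,s)\eta$ solve \eqref{test} from time $s$ with data $(\eta,0,0)$, and let $y^{s,\eta}$ be its extension by zero. Write
\[
\mathcal B(y_2,y_1):=\langle P_Ty_2(T),y_1(T)\rangle-\int_0^T\langle\mathbb Hy_2,y_1\rangle dr.
\]
Taking $u_i=v_i=0$ in \eqref{relaxed} forces $\langle P(s)\eta,\eta'\rangle=\mathcal B(y^{s,\eta},y^{s,\eta'})$ for $\eta,\eta'\in H_s$. We define $P$ by this formula, so that $\|P(s)\|\le\cC M$. For $s\le s'\le r$ and $\eta\in H_T$,
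\[
\|U(r,s)\E_s\eta-U(r,s')\E_{s'}\eta\|_2\le\cC\Big(\int_s^{s'}(\|D\|^2+\|F\|^2)\Big)^{1/2}\|\eta\|_2+\cC\|\E_s\eta-\E_{s'}\eta\|_2.
\]
Since $\E_s$ is strongly continuous in $s$, the process $P$ is weakly continuous.

By the flow property, with $r=\max\{s,s'\}$,
\[
\mathcal B(y^{s,\eta},y^{s',\eta'})=\langle P(r)U(r,s)\eta,U(r,s')\eta'\rangle.
\]
If $v_i=0$, then $x_i=y^{t,\xi_i}+\int_t^Ty^{s,u_i(s)}ds$, because the It\^o--Clifford integral commutes with Bochner integrals. Expand $\mathcal B(x_2,x_1)$ and group the terms according to which starting time is later. This gives
\[
\mathcal B(x_2,x_1)=\langle P(t)\xi_2,\xi_1\rangle+(Pu_2,x_1)+(Px_2,u_1).
\]
Hence
\begin{equation}\label{Rzero}
\cR_t\big((\xi_2,u_2,0),(\xi_1,u_1,0)\big)=0.
\end{equation}
The form $\cR_t$ has norm at most $\cC M$. Definition \ref{def-relaxed} forces
\[
(Q^{(t)}z,w)=\cR_t\big((\xi,u,\tfrac12v),(0,0,w)\big),\qquad
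(w,\widehat Q^{(t)}z)=\cR_t\big((0,0,w),(\xi,u,\tfrac12v)\big).
\]
Conversely, these formulas define bounded operators satisfying the adjoint relation, and \eqref{relaxed} follows from \eqref{Rzero}.
\end{proof}

Put $K:=2Q^{(0)}(0,0,\cdot)\in\mathcal L(\LA)$, so that $\|K\|\le\cC M$. For $B\in\mathcal L(\LA)$, define the triangular truncation
\begin{equation}\label{trunc}
B_n:=\sum_{I\in\cI_n}\chi_IB\chi_{[0,t_I)}=\sum_{I\in\cI_{<n}}\chi_{I_+}B\chi_{I_-}.
\end{equation}

\begin{lem}\label{lem-restart}
Let $t\le s$ and $z=(\xi,u,v)\in\mathcal H_t$. Then $\cR_t((0,0,v),(0,0,w))=(Kv,w)$ for $w\in\chi_{[t,T]}\LA$, and
\begin{align}
&Q^{(s)}(x(s),\chi_{[s,T]}u,0)=Q^{(t)}(\xi,u,0)+K\chi_{[0,s)}v\quad\text{on }[s,T],\label{flow}\\
&Q^{(t)}(0,\chi_{[s,T]}u,0)=0\quad\text{on }[t,s],\label{causal-u}\\
&Q_n^{(t)}z=Q^{(t)}(\xi,u,0)+K_nv.\label{Qn}
\end{align}
The last three identities also hold with $\widehat Q$ and $K^*$ in place of $Q$ and $K$.
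\end{lem}
\begin{proof}
Suppose that one of $z_1,z_2$ vanishes up to $s$. Then every integrand in \eqref{R} vanishes on $[t,s]$, and $\langle P(t)\xi_2,\xi_1\rangle=\langle P(s)x_2(s),x_1(s)\rangle=0$. Therefore
\begin{equation}\label{Rflow}
\cR_t(z_2,z_1)=\cR_s(z_2^s,z_1^s).
\end{equation}
Applying this between the times $0$ and $t$ gives the first assertion. To obtain \eqref{flow}, take $z_2=(\xi,u,\chi_{[0,s)}v)$ and $z_1=(0,0,w)$, with $w$ supported in $[s,T]$. To obtain \eqref{causal-u}, take $z_2=(0,\chi_{[s,T]}u,0)$ and $z_1=(0,0,w)$, with $w$ supported in $[t,s]$; the right side of \eqref{Rflow} is then zero by \eqref{Rzero}. Formula \eqref{Qn} follows from \eqref{restart} and \eqref{flow}. Exchanging $z_1$ and $z_2$ gives the identities for $\widehat Q$.
\end{proof}

\begin{lem}\label{lem-split}
The time-consistent solutions on $\mathcal V$ correspond bijectively to the sesquilinear forms $A$ on $\mathcal V$ satisfying
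\begin{equation}\label{causalpart}
A(v,w)=(Kv,w)\ \text{ if }v\prec w,\qquad A(v,w)=0\ \text{ if }w\prec v.
\end{equation}
With $\widehat A(v,w):=\overline{(Kw,v)-A(w,v)}$, the correspondence is
\begin{equation}\label{corr}
q_t(z;w)=(Q^{(t)}(\xi,u,0),w)+A(v,w),\qquad
\widehat q_t(z;w)=(\widehat Q^{(t)}(\xi,u,0),w)+\widehat A(v,w).
\end{equation}
If a bounded time-consistent solution exists, then $\sup_n\|K_n\|<\infty$.
\end{lem}
\begin{proof}
Given a time-consistent solution, put $A(v,w):=q_0((0,0,v);w)$. By (T1),
\[
q_t((\xi,u,0);w)=(Q^{(t)}(\xi,u,0),w),
\]
and by (T2), $q_t((0,0,v);w)=A(v,w)$. This proves the first formula in \eqref{corr}. The second follows from (T1) with $z_2=(0,0,w)$. If $v\prec w$, then (T2) and \eqref{flow} give $A(v,w)=(Kv,w)$. If $w\prec v$, then (T3) gives $A(v,w)=0$.

Conversely, let $A$ satisfy \eqref{causalpart}. Then $\widehat A$ satisfies \eqref{causalpart} with $K^*$ in place of $K$. For the forms \eqref{corr}, property (T1) follows from \eqref{relaxed} and Lemma \ref{lem-restart}. Property (T2) follows from \eqref{flow} after splitting $v$ at $s$, and (T3) follows from \eqref{causal-u}.

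Finally, \eqref{causalpart} implies $(K_nv,w)=A(v,w)-\sum_{I\in\cI_n}A(\chi_Iv,\chi_Iw)$. If $A$ is bounded, the Cauchy--Schwarz inequality gives $\|K_n\|\le2\|A\|$.
\end{proof}

The next lemma shows that, as $P_T$ varies, $K$ is essentially arbitrary.

\begin{lem}\label{lem-onto}
Fix $D,F,\mathbb H$. There is $K^0\in\mathcal L(\LA)$ with the following property. For every $B\in\mathcal L(\LA)$ there is $P_T$, self-adjoint if $B$ is, such that the operators $Z_I:=\chi_{I_+}(K-K^0-B)\chi_{I_-}$ satisfy
\begin{equation}\label{Zsum}
\sum_{I\in\cI}\|Z_I\|\,|I|^{1/2}\|\chi_Iw\|<\infty,\qquad w\in\LA.
\end{equation}
\end{lem}
\begin{proof}
Let $x_v$ solve \eqref{test} from time $0$ with data $(0,0,v)$. Then
\[
x_v(s)=\E_s\Big(x_v(T)-\int_s^TDx_v\,dr\Big),\qquad
\|Fx_v+v\|=\Big\|x_v(T)-\int_0^TDx_v\,dr\Big\|_2.
\]
The first identity and Gronwall's inequality give $\sup_s\|x_v(s)\|_2\le\cC\|x_v(T)\|_2$. The second then gives $\|v\|\le\cC\|x_v(T)\|_2$. So $v\mapsto x_v(T)$ has a bounded left inverse $L:H_T\to\LA$.

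Put $P_T:=L^*BL$ and $(K^0v,w):=-\int_0^T\langle\mathbb Hx_v,x_w\rangle ds$. If $v\prec w$, the last term of \eqref{R} vanishes, and so
\[
(Kv,w)=(Bv,w)+(K^0v,w)-(PFx_v,w).
\]
Hence $\|Z_I\|\le\cC M(\int_I\|F\|^2ds)^{1/2}$. By the Cauchy--Schwarz inequality, the intervals of $\cI_j$ contribute at most $\cC M2^{-j/2}\|w\|$ to \eqref{Zsum}.
\end{proof}

We also record some properties of \eqref{osc}. The process $\chi_Iv_I$ is the orthogonal projection of $\chi_Iv$ onto $\{\chi_I\eta:\eta\in H_{t_I}\}$. Thus
\begin{equation}\label{osc-min}
o_I(v)=\min_{\eta\in H_{t_I}}\|\chi_I(v-\eta)\|,\qquad o_J(v)\le o_I(v)\quad\text{for }J\subseteq I.
\end{equation}
At most one interval of each $\cI_j$ contains a given $s$ in its interior. It follows that $[\chi_{[s,T]}v]\le[v]+2T\|v\|_\infty$, and that $[\chi_{[s,T]}\eta]\le2T\|\eta\|_2$ for $\eta\in H_s$. Hence $\cD$ is stable under multiplication by indicators of intervals and contains the simple adapted processes. If $v$ is adapted with modulus of continuity $\omega$ in $L^2(\mathscr C)$, then $[v]\le T\sum_j\omega(2^{-j}T)$.

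\section{The Renormalized Solution to BQSDEs}

\subsection{Construction of the time-consistent solution}\label{sec-ren}

The counterterms are obtained by freezing the test integrands on each dyadic interval. If $B\in\mathcal L(\LA)$ and $B=\chi_IB\chi_I$, define $\mu_I(B)\in\mathcal L(H_{t_I})$ by
\[
\langle\mu_I(B)\xi,\eta\rangle:=|I|^{-1}(B\chi_I\xi,\chi_I\eta),\qquad\xi,\eta\in H_{t_I}.
\]
Clearly $\|\mu_I(B)\|\le\|B\|$.

\begin{lem}\label{lem-freeze}
For such $B$ and all $v,w\in\LA$,
\[
\Big|(Bv,w)-\int_I\langle\mu_I(B)v(s),w(s)\rangle ds\Big|\le2\|B\|\big(o_I(v)\|\chi_Iw\|+\|\chi_Iv\|\,o_I(w)\big).
\]
\end{lem}
\begin{proof}
Denote the expression inside the absolute value by $\rho(v,w)$. This form satisfies $|\rho(v,w)|\le2\|B\|\|\chi_Iv\|\|\chi_Iw\|$, and $\rho(\chi_Iv_I,\chi_Iw_I)=0$ by the definition of $\mu_I$. Hence
\[
\rho(v,w)=\rho(\chi_I(v-v_I),w)+\rho(\chi_Iv_I,\chi_I(w-w_I)).
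\]
Since $\|\chi_Iv_I\|\le\|\chi_Iv\|$, the estimate follows.
\end{proof}

Define
\begin{equation}\label{counter}
\begin{gathered}
\Gamma_n(s):=\sum_{I\in\cI_{<n}}\chi_I(s)\mu_I(\chi_{I_+}K\chi_{I_-}),\qquad
G_n(s):=\sum_{I\in\cI_n}\chi_I(s)\mu_I(\chi_IK\chi_I),\\
\widehat\Gamma_n(s):=-\big(\Gamma_n(s)+G_n(s)\big)^*.
\end{gathered}
\end{equation}
These are adapted step processes, with $\|\Gamma_n(s)\|\le n\|K\|$ and $\|G_n(s)\|\le\|K\|$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
\textbf{Step 1.} We construct the form $A$ of Lemma \ref{lem-split}. Let $v,w\in\cD$. By \eqref{trunc}, $(K_nv-\Gamma_nv,w)$ is the sum over $I\in\cI_{<n}$ of the expressions in Lemma \ref{lem-freeze}, with $B=\chi_{I_+}K\chi_{I_-}$. The term indexed by $I$ is bounded by
\[
\varepsilon_I:=2\|K\|\,|I|^{1/2}\big(o_I(v)\|w\|_\infty+\|v\|_\infty o_I(w)\big),
\]
and $\sum_{I\in\cI}\varepsilon_I<\infty$. Thus $A(v,w):=\lim_n(K_nv-\Gamma_nv,w)$ exists, and
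\begin{equation}\label{Aest}
|A(v,w)|\le2\|K\|\big([v]\,\|w\|_\infty+\|v\|_\infty[w]\big).
\end{equation}
If $v\prec w$ or $w\prec v$, then $(\Gamma_nv,w)=0$. If $w\prec v$, then also $(K_nv,w)=0$. If $v\prec w$, then $(Kv,w)-(K_nv,w)=(K\chi_Iv,\chi_Iw)$ for a single $I\in\cI_n$, and this tends to zero. Hence $A$ satisfies \eqref{causalpart}.

\textbf{Step 2.} We identify the second limit. Splitting $K$ into its lower triangular, upper triangular and diagonal blocks gives
\[
(Kv,w)=(K_nv,w)+(v,(K^*)_nw)+\sum_{I\in\cI_n}(K\chi_Iv,\chi_Iw).
\]
By Lemma \ref{lem-freeze}, the last sum differs from $(G_nv,w)$ by at most $\sum_{I\in\cI_n}\varepsilon_I$, which tends to zero. Therefore
\[
\big(v,(K^*)_nw-\widehat\Gamma_nw\big)=(v,(K^*)_nw)+(\Gamma_nv,w)+(G_nv,w)\longrightarrow(Kv,w)-A(v,w).
\]
Together with \eqref{Qn}, this shows that the limits \eqref{limits} exist and are the forms \eqref{corr}. They are time-consistent by Lemma \ref{lem-split}. Estimate \eqref{main-est} follows from \eqref{Aest} and Lemma \ref{lem-exist}. This proves (1).

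A second form satisfies \eqref{causalpart} if and only if its difference from $A$ is local. So (2) also follows from Lemma \ref{lem-split}.

\textbf{Step 3.} We prove (3). Let $\mathsf H$ be the compression to $E$ of the Hilbert transform, with kernel $1/(\pi(r-s))$, extended by zero on $E^\perp$. With $h=|I|/2$,
\[
(\mathsf H\chi_{I_-}\one,\chi_{I_+}\one)=\frac1\pi\int_0^h\!\!\int_0^h\frac{dr\,ds}{r+s}=\frac{|I|\log2}{\pi}.
\]
Apply Lemma \ref{lem-onto} to the self-adjoint operator $B=i\lambda\mathsf H$, where $\lambda>0$. By \eqref{trunc} and \eqref{Zsum},
\[
|(K_n\one,\one)|\ge nT\Big(\frac{\lambda\log2}{\pi}-\|K^0\|\Big)-O(1).
\]
For large $\lambda$ this is the asserted growth. A counterterm $\Gamma'$ changes the left side by at most $T\sup_s\|\Gamma'(s)\|$, so size $o(n)$ is insufficient. Since $\sup_n\|K_n\|=\infty$, Lemma \ref{lem-split} excludes a bounded time-consistent solution.
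\end{proof}

\begin{rem}\label{rem-HS}
A finite counterterm can be needed even when nothing diverges. Let $D=F=\mathbb H=0$, and let $P_T=\E_0$, which has rank one. Then $P(t)=\E_0$ and $(Kv)(s)=-\E_0v(s)$. All the approximations $Q_n^{(t)}$, $\widehat Q_n^{(t)}$ vanish, while $\Gamma_n=0$ and $\widehat\Gamma_n=\E_0$. If \eqref{genuine} held, the convergence noted after \eqref{restart} would give $\cR_0=0$. But $(K\one,\one)=-T$. So the existence of transposition solutions for all Hilbert--Schmidt data, stated in \cite[Theorem 3.1]{WW2}, fails in this example. By Lemma \ref{lem-exist}, the existence of the relaxed solution is unaffected.
\end{rem}

\subsection{Necessity of the local Dini condition}\label{sec-dini}

By duality, Theorem \ref{thm-dini} reduces to the following lower bound. Its hypothesis prescribes the operator only up to additive constants, which is what allows for counterterms.

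\begin{lem}\label{lem-trace}
Let $w\in\LA$ and $n\ge1$, and let $Y:E\to\LA$ be a bounded operator of finite rank. Suppose that, whenever $J\in\cI_{<n}$ and $\phi\in E$ vanishes on $J$, there is $\eta\in H_{t_J}$ such that
\begin{equation}\label{structure}
(Y\phi)(r)=\Big(\int_0^{t_J}\phi\Big)w(r)-\eta\qquad\text{for a.e. }r\in J.
\end{equation}
Then, with an absolute constant $c$,
\[
\sum_{I\in\cI_{<n}}|I|^{1/2}o_I(w)\le c\big(\|Y\|_{\mathcal L_1}+\sqrt T\,\|w\|\big).
\]
\end{lem}
\begin{proof}
All dyadic intervals in this proof belong to $\cI_{<n}$. Write $kI$ for the half-open interval with the same centre as $I$ and length $k|I|$. Put
\[
\beta(I):=|I|^{1/2}o_I(w),\qquad
\beta^*(I):=\tfrac18\max\{\beta(I'):|I'|=|I|,\ I'\subseteq5I\}.
\]
Each $I'$ occurs in at most five of these maxima, so
\begin{equation}\label{betastar}
\sum_I\beta^*(I)\le\frac58\sum_I\beta(I).
\end{equation}
For $\lambda>0$, let $\mathcal F_\lambda:=\{I:t_I>0,\ \beta^*(I)\le\lambda<\beta(I)\}$.

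\textbf{Step 1.} We extract a separated subfamily of $\mathcal F_\lambda$. Suppose that $I,J\in\mathcal F_\lambda$, $|J|\le|I|$ and $3I\cap3J\neq\emptyset$. Let $I'\supseteq J$ be dyadic with $|I'|=|I|$. Since $3I'$ meets $3I$, we have $I'\subseteq5I$. By \eqref{osc-min},
\[
\lambda<\beta(J)\le(|J|/|I|)^{1/2}\beta(I')\le8(|J|/|I|)^{1/2}\lambda.
\]
Thus $|J|>|I|/64$. For a given $I$ there are at most $5(1+2+\dots+32)=315$ such intervals $J$, including $I$ itself.

Select a longest interval of $\mathcal F_\lambda$, discard all intervals whose triples meet its triple, and repeat. This gives $\mathcal G_\lambda\subseteq\mathcal F_\lambda$ with pairwise disjoint triples and $\#\mathcal G_\lambda\ge\#\mathcal F_\lambda/315$.

\textbf{Step 2.} We count singular values. For $J\in\mathcal G_\lambda$, let $J^l$ and $J^r$ be the adjacent intervals of length $|J|$ on the left and on the right. Since $t_J>0$, we have $J^l\subseteq[0,T)$. For scalars $c_J$, put
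\[
\phi:=\chi_{[0,T)}\sum_{J\in\mathcal G_\lambda}c_J|J|^{-1/2}(\chi_{J^l}-\chi_{J^r}).
\]
These functions form a space of dimension $\#\mathcal G_\lambda$, and $\|\phi\|^2\le2\sum|c_J|^2$. Because the triples are disjoint, $\phi$ vanishes on every $J\in\mathcal G_\lambda$ and $\int_0^{t_J}\phi=c_J|J|^{1/2}$. By \eqref{structure} and \eqref{osc-min},
\[
\|Y\phi\|^2\ge\sum_{J\in\mathcal G_\lambda}|c_J|^2|J|\,o_J(w)^2\ge\frac{\lambda^2}2\|\phi\|^2.
\]
By the min-max principle, $Y$ has at least $\#\mathcal F_\lambda/315$ singular values not smaller than $\lambda/\sqrt2$.

\textbf{Step 3.} Integrating in $\lambda$, we obtain
\[
\sum_{I:\,t_I>0}\big(\beta(I)-\beta^*(I)\big)_+=\int_0^\infty\#\mathcal F_\lambda\,d\lambda\le315\sqrt2\,\|Y\|_{\mathcal L_1}.
\]
Also $\sum_{I:\,t_I=0}\beta(I)\le\sum_{j\ge0}(2^{-j}T)^{1/2}\|w\|\le4\sqrt T\|w\|$. With \eqref{betastar}, these give
\[
\frac38\sum_I\beta(I)\le315\sqrt2\,\|Y\|_{\mathcal L_1}+4\sqrt T\,\|w\|.\qedhere
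\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-dini}}]
\textbf{Step 1.} Assume (a). Since $o_I(\one)=0$, Lemma \ref{lem-freeze} bounds the term indexed by $I$ in each of $(K_n\one-\Gamma_n\one,w)$ and $(K_nw-\Gamma_nw,\one)$ by $2\|K\||I|^{1/2}o_I(w)$. Both sequences therefore converge. By \eqref{Qn}, this gives (b), and also (d) with $\Gamma_n'=\Gamma_n$. Clearly (b) implies (c).

\textbf{Step 2.} Assume (c). Since $\mu_I(\chi_{I_+}K\chi_{I_-})1\in H_{t_I}$, we have
\[
\int_I\langle\mu_I(\chi_{I_+}K\chi_{I_-})1,w(s)\rangle ds=(K\chi_{I_-}\one,\chi_{I_+}w_I).
\]
So the sequence in (c) equals
\begin{equation}\label{seq-c}
\sum_{I\in\cI_{<n}}\big(K\chi_{I_-}\one,\chi_{I_+}(w-w_I)\big).
\end{equation}
By Lemma \ref{lem-onto}, this remains bounded when $K$ is replaced by $K^0+B$, for any $B\in\mathcal L(\LA)$. Subtracting the case $B=0$, it remains bounded when $K$ is replaced by $B$.

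For $B\in\mathcal L(E;\LA)$, extended by zero on $E^\perp$, the resulting sum is $\operatorname{tr}(B^*Y_n)$, where
\[
Y_n\phi:=\sum_{I\in\cI_{<n}}\Big(\int_{I_-}\phi\Big)\chi_{I_+}(w-w_I).
\]
The uniform boundedness principle gives $\sup_n\|Y_n\|_{\mathcal L_1}<\infty$.

Suppose that $\phi$ vanishes on $J\in\cI_{<n}$. On $J$, only the intervals $I$ with $J\subseteq I_+$ contribute to $Y_n\phi$. Their left halves partition $[0,t_J)$, and the corresponding $w_I$ belong to $H_{t_J}$. Thus $Y_n$ satisfies \eqref{structure}, and Lemma \ref{lem-trace} gives (a).

\textbf{Step 3.} Let $w$ be real and scalar, and assume (d). For any process $\Gamma_n'$,
\[
(\Gamma_n'\one,w)=\int_0^Tw(s)\langle\Gamma_n'(s)1,1\rangle ds=(\Gamma_n'w,\one).
\]
The counterterms cancel on subtraction, so $(K_n\one,w)-(K_nw,\one)$ is bounded for every $P_T$. As in Step 2, Lemma \ref{lem-onto} and uniform boundedness give $\sup_n\|X_n\|_{\mathcal L_1}<\infty$, where
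\[
X_n\phi:=\sum_{I\in\cI_{<n}}\chi_{I_+}\Big(w\int_{I_-}\phi-\int_{I_-}w\phi\Big).
\]
These operators satisfy \eqref{structure} for the same reason as $Y_n$, now with scalar $\eta$. Lemma \ref{lem-trace} again gives (a).
\end{proof}

\subsection{Two-sided multipliers}\label{sec-mult}

In this subsection $D=F=\mathbb H=0$ and $P_Tx=axb$. If $\xi,\eta\in\mathscr C_{t_I}$, then \eqref{R} and the trace property give
\begin{equation}\label{block}
(K\chi_{I_-}\xi,\chi_{I_+}\eta)=\langle a\xi W(I_-)b,\eta W(I_+)\rangle=\langle W(I_-)bW(I_+),\xi^*a^*\eta\rangle.
\end{equation}

For a real orthonormal basis $(h_i)$ of $L^2(0,T)$, the monomials $\Psi(h_{i_1})\cdots\Psi(h_{i_k})$, $i_1<\dots<i_k$, form an orthonormal basis of $H_T$, and $N$ counts their factors. Let $N_s$ be the number operator of the modes in $[s,T]$. If each $h_i$ is supported in $[0,s]$ or in $[s,T]$, then $N_s$ counts the factors of the second kind. Hence $N_s$ commutes with $N$ and $N_s\le N$. Its spectral projections commute with $f\mapsto f^*$, and with left and right multiplication by elements of $\mathscr C_s$.

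\begin{lem}\label{lem-level}
Let $\mathcal G\subseteq\cI_j$ consist of intervals contained in $[s,T]$, and put
\[
\Theta(f,g):=\sum_{I\in\mathcal G}\langle W(I_-)fW(I_+),g\rangle,\qquad f,g\in H_T.
\]
If $f,g$ lie in the spectral subspace $\{N_s\le k\}$, then
\[
|\Theta(f,g)|\le T\min\{1,(k2^{-j})^{1/2}\}\|f\|_2\|g\|_2.
\]
If $N_sf=lf$, $N_sg=l'g$ and $|l-l'|>2$, then $\Theta(f,g)=0$.
\end{lem}
\begin{proof}
Choose a basis $(h_i)$, split at $s$, that contains the normalized indicators of $I_-$ and $I_+$ for all $I\in\mathcal G$. Write $e_J:=|J|^{-1/2}W(J)$. The map $V_If:=e_{I_-}fe_{I_+}$ is unitary on $H_T$. Up to sign, it acts on a monomial by inserting or deleting each of the two factors $e_{I_\pm}$. This proves the last assertion.

Let $p_I$ project onto the span of the monomials containing $e_{I_+}$. Then $V_I$ maps $\ker p_I$ into the range of $p_I$, and so
\[
|\langle V_If,g\rangle|\le\|p_If\|_2\|g\|_2+\|f\|_2\|p_Ig\|_2.
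\]
Since $\sum_Ip_I\le N_s$ and $\#\mathcal G\le2^j$, we have $\sum_I\|p_If\|_2\le(2^jk)^{1/2}\|f\|_2$, and likewise for $g$. Now $\Theta(f,g)=2^{-j-1}T\sum_I\langle V_If,g\rangle$, which gives the bound $T(k2^{-j})^{1/2}\|f\|_2\|g\|_2$. The bound $T\|f\|_2\|g\|_2$ follows from unitarity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-mult}}]
By \eqref{Qn} and \eqref{trunc},
\[
S_n(v,w)=\sum_{j<n}\sum_{I\in\cI_j}(K\chi_{I_-}v,\chi_{I_+}w).
\]

\textbf{Step 1.} We prove (1). Decreasing the exponents, we may assume $\alpha+\gamma=1$. Take a common partition for $v$ and $w$. The dyadic intervals containing a partition point in their interior contribute an absolutely convergent series: their number on each level is bounded, and each term is at most $\|K\||I|\|v\|_\infty\|w\|_\infty$.

It remains to treat the dyadic intervals inside one partition interval $[s,s')$, on which $v=\xi$ and $w=\eta$ with $\xi,\eta\in\mathscr C_s$. Put $g:=\xi^*a^*\eta$, and let $b_l,g_l$ be the components of $b,g$ in the eigenspace $\{N_s=l\}$. We have
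\[
\sum_{j\ge0}\min\{1,(k2^{-j})^{1/2}\}\le c\log(e+k)
\]
with an absolute constant $c$. By \eqref{block} and Lemma \ref{lem-level}, the absolute values of the contributions of the levels $j\ge0$ add up to at most
\begin{align*}
\cC\sum_{|l-l'|\le2}\log(e+l)\|b_l\|_2\|g_{l'}\|_2
&\le\cC\|\log^\gamma(e+N_s)b\|_2\|\log^\alpha(e+N_s)g\|_2\\
&\le\cC\|\xi\|_{\mathscr C}\|\eta\|_{\mathscr C}\|a\|_{(\alpha)}\|b\|_{(\gamma)}.
\end{align*}
The last inequality uses the properties of $N_s$ listed before Lemma \ref{lem-level}. Hence $S_n(v,w)$ converges.

\textbf{Step 2.} We compute the supremum of $|S_n(\one,\one)|$ over all contractions $a,b$. Let $d=2^n\ge2$, and let $e_1,\dots,e_d$ be the normalized increments of $W$ over the intervals of $\cI_n$, in increasing order. Then
\[
S_n(\one,\one)=\frac Td\sum_{i,j=1}^d\tau_{ij}\,m(b^*e_ia^*e_j),
\]
where $\tau_{ij}=1$ for $i<j$ and $\tau_{ij}=0$ otherwise. Take a real singular value decomposition $\tau=\sum_{l=1}^{d-1}\sigma_l\mathbf p_l\mathbf r_l^{\mathsf T}$. For a real unit vector $\mathbf p$, the element $e(\mathbf p):=\sum_i\mathbf p(i)e_i$ is a self-adjoint unitary. Therefore
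\begin{equation}\label{svd}
|S_n(\one,\one)|=\frac Td\Big|\sum_l\sigma_l\,m\big(b^*e(\mathbf p_l)a^*e(\mathbf r_l)\big)\Big|\le\frac Td\sum_l\sigma_l.
\end{equation}

Since $\tau$ has rank $d-1$, there is $O\in SO(d)$ with $O\mathbf p_l=\mathbf r_l$ for all $l$. Conjugation by $e(\mathbf p)$ acts on the span of the $e_i$ as minus the reflection in $\mathbf p^\perp$, and $O$ is a product of an even number of reflections. So the algebra generated by $e_1,\dots,e_d$ contains a unitary $a_d$ with $a_de(\mathbf p)a_d^*=e(O\mathbf p)$ for all $\mathbf p$. It has degree at most $d$, and the pair $(a,b)=(a_d,a_d^*)$ gives equality in \eqref{svd}.

The $\sigma_l$ are the singular values of the triangular all-ones matrix of order $d-1$. Its inverse is the first difference matrix, whose singular values are $2\sin\frac{(2l-1)\pi}{4d-2}$ for $1\le l\le d-1$. Since $1/\sin\theta=1/\theta+O(1)$ on $(0,\pi/2]$,
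\begin{equation}\label{logd}
\frac Td\sum_l\sigma_l=\frac Td\sum_{l=1}^{d-1}\frac{2d-1}{(2l-1)\pi}+O(T)=\frac T\pi\log d+O(T).
\end{equation}

\textbf{Step 3.} We prove (2). Choose $n$ with $d=2^n\le k<2d$. If $a,b$ are contractions of degree at most $k$, then \eqref{block} and Lemma \ref{lem-level}, with $s=0$, give
\[
\Big|\lim_{n'\to\infty}S_{n'}(\one,\one)-S_n(\one,\one)\Big|\le T\sum_{j\ge n}(k2^{-j})^{1/2}\le5T.
\]
The upper bound follows from \eqref{svd} and \eqref{logd}. The pair $(a_d,a_d^*)$ gives the lower bound.

\textbf{Step 4.} We prove (3). The map $(a,b)\mapsto\overline{S_n(\one,\one)}$ is a bounded bilinear form on the product of the Banach spaces $\mathscr C^{(\alpha)}$ and $\mathscr C^{(\gamma)}$. With $d=2^n$,
\[
\|a_d\|_{(\alpha)}\|a_d^*\|_{(\gamma)}\le4\log^{\alpha+\gamma}(e+d).
\]
Since $\alpha+\gamma<1$, Step 2 shows that the norms of these forms tend to infinity. Applying the uniform boundedness principle in each variable, we find a pair $(a,b)$ for which $S_n(\one,\one)$ is unbounded.

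Both spaces contain $1$ and are closed under taking adjoints, so each is spanned by its positive elements. By bilinearity, $a$ and $b$ can be chosen positive. For these data $\sup_n\|K_n\|=\infty$. Lemma \ref{lem-split} excludes a bounded time-consistent solution, and therefore also a transposition solution.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AJPR} A. B. Aleksandrov, S. Janson, V. V. Peller and R. Rochberg, An interesting class of operators with unusual Schatten--von Neumann behavior, in \emph{Function Spaces, Interpolation Theory and Related Topics}, de Gruyter, 2002; arXiv:math/0103028.
\bibitem{ACN} J. R. Angelos, C. C. Cowen and S. K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, \emph{Linear Algebra Appl.} 170 (1992), 117--135.
\bibitem{AL} S. Attal and J. M. Lindsay, Quantum stochastic calculus with maximal operator domains, \emph{Ann. Probab.} 32 (2004), 488--529.
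\bibitem{BSW} C. Barnett, R. F. Streater and I. F. Wilde, The It\^o--Clifford integral, \emph{J. Funct. Anal.} 48 (1982), 172--212.
\bibitem{BZ} L. Broux and L. Zambotti, The sewing lemma for $0<\gamma\le1$, \emph{J. Funct. Anal.} 283 (2022), 109644.
\bibitem{DS} A. Deya and R. Schott, On the rough-paths approach to non-commutative stochastic calculus, \emph{J. Funct. Anal.} 265 (2013), 594--628.
\bibitem{DM} K. Du and Q. Meng, A maximum principle for optimal control of stochastic evolution equations, \emph{SIAM J. Control Optim.} 51 (2013), 4343--4362.
\bibitem{EG} H. Epstein and V. Glaser, The role of locality in perturbation theory, \emph{Ann. Inst. H. Poincar\'e A} 19 (1973), 211--295.
\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore, Stochastic maximum principle for optimal control of SPDEs, \emph{Appl. Math. Optim.} 68 (2013), 181--217.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.
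\bibitem{HLT} Y. Hu, G. Liu and S. Tang, Vector- and operator-valued backward stochastic equations with finite-variation drivers and a maximum principle for singular stochastic control in infinite dimensions, arXiv:2610.01545.
\bibitem{Ji} U. C. Ji, Stochastic integral representations of quantum martingales on multiple Fock space, arXiv:0707.2144.
\bibitem{JM} J.-L. Journ\'e and P.-A. Meyer, Une martingale d'op\'erateurs born\'es, non repr\'esentable en int\'egrale stochastique, \emph{S\'eminaire de Probabilit\'es} 20 (1986), 313--316.
\bibitem{LRW} M. Langer, J. Reiffenstein and H. Woracek, Eigenvalue distribution of canonical systems: trace class and sparse spectrum, preprint, 2024.
\bibitem{LZ} Q. L\"u and X. Zhang, \emph{General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions}, Springer, 2014.
\bibitem{LV} T. Lyons and N. Victoir, An extension theorem to rough paths, \emph{Ann. Inst. H. Poincar\'e C} 24 (2007), 835--847.
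\bibitem{Mei} T. Mei, Notes on matrix valued paraproducts, \emph{Indiana Univ. Math. J.} 55 (2006), 747--760.
\bibitem{PS} K. R. Parthasarathy and K. B. Sinha, Stochastic integral representation of bounded quantum martingales in Fock space, \emph{J. Funct. Anal.} 67 (1986), 126--151.
\bibitem{Pautrat} Y. Pautrat, Stochastic integral representations of second quantization operators, \emph{J. Funct. Anal.} 208 (2004), 163--193.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{Victoir} N. Victoir, L\'evy area for the free Brownian motion: existence and non-existence, \emph{J. Funct. Anal.} 208 (2004), 107--121.
\bibitem{WW1} P. Wang and S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.
\bibitem{WW2} P. Wang and S. Wang, Optimal control of quantum stochastic systems in fermion fields: The Pontryagin-type maximum principle (II), arXiv:2409.01684.
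\end{thebibliography}

\end{document}
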